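# Total causal effects through hidden mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear Gaussian structural equation models in which the directed acyclic graph (DAG) among the observed variables is sparse and a few hidden variables, each with many observed children, may occur anywhere in the causal order. The low-rank part of the covariance matrix then mixes confounding with causal effects that pass through hidden mediators. We show that acyclicity separates the two. Suppose that every mediator has many observed parents, and that these leave out many of the children or co-parents of each hidden variable. Then, under faithfulness and for almost all edge weights, the covariance matrix determines all total causal effects up to the Markov equivalence class of the sparse DAG. The graph need not be known, and the second condition is close to necessary. The result also holds under arbitrary selection on a few linear indices that involve many children of each hidden variable, many parents of each mediator, and many variables in common. Without selection, for dense random weights, overlapping child sets and under regularity conditions, two convex programs estimate the effects consistently in spectral norm when $p\to\infty$ and $p/n\to0$.

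## 1. Introduction

Observational data are often used to predict how one variable would respond to an intervention on another. If the system is a sparse DAG and all relevant variables are measured, one can learn its Markov equivalence class and compute the total effects for each member (Maathuis et al., 2009). Few systems are measured so completely. Frot, Nandy and Maathuis (2019) allowed a few hidden variables with widespread effects. They split the precision matrix into a sparse and a low-rank part, learn the DAG from the first, and discard the second as unwanted variation.

This is appropriate when the hidden variables have no observed causes. Here we let them have many observed causes as well as many observed effects. There are two reasons for doing so.

First, such a *hidden mediator* transmits real causal effects, and discarding the low-rank part discards them. The unmeasured activity of a transcription factor is a natural example, and Frot et al. name unobserved transcription factors as a limitation of their method. Their general model admits mediators by joining each parent of a mediator to each of its children. The resulting DAG is dense, so their guarantees no longer apply.

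Second, it is not clear that the problem has a solution. Mediators, confounders and selection variables all leave a low-rank trace in the covariance matrix. If one confounder affects every observed variable, there is no conditional independence to work with. With Gaussian data, there are no higher moments to work with either.

We show that the causal part of the low-rank matrix can nevertheless be recovered. After the sparse DAG has been removed, the effects through mediators form a matrix with zero diagonal, because no variable causes itself. Without selection, the rest of the low-rank matrix is positive semi-definite. Its diagonal is therefore known, and so is a low-dimensional space containing its range. For generic weights, these facts distinguish the directions in which the hidden variables act from those in which they are acted upon.

Our main result, Theorem 4.1, identifies the total effects up to Markov equivalence of the sparse DAG, with confounders, mediators and selection present together. It assumes faithfulness, generic weights and three counting conditions on the neighbours of the hidden and selection variables. It needs no knowledge of the graph, no pure children and no designated instruments. Theorem 4.2 shows that the counting condition linking two hidden variables is nearly necessary. Theorem 4.3 gives a high-dimensional error bound for an estimator based on convex programs, for dense random weights with overlapping child sets and no selection.

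## 2. Preliminaries

### 2.1. Graphical Models Terminology

The *moral graph* of a DAG joins two nodes if they are adjacent or have a common child. A distribution is *faithful* to a DAG if its conditional independences are exactly the d-separations. DAGs with the same d-separations are *Markov equivalent*. They have the same moral graph, and their class is represented by a completed partially directed acyclic graph (CPDAG).

The *chain components* of a CPDAG are the connected components of its undirected part, including single nodes. They can be ordered so that, in every DAG of the class, all edges between components point forwards (Andersson et al., 1997).

Given correct answers to its conditional independence queries, the PC algorithm returns the CPDAG of a faithful distribution. It needs no conditioning set larger than the maximum degree (Spirtes et al., 2000; Kalisch and Bühlmann, 2007).

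### 2.2. Background on Semialgebraic Sets

The dimension of a semialgebraic set is at most the dimension of its image under a coordinate projection plus the largest dimension of a fibre. Projections do not increase dimension, and sets of positive codimension are Lebesgue null (Bochnak et al., 1998). We use the following consequence.

**(SA)** If a semialgebraic subset of $\mathbb R^a\times\mathbb R^b$ has, over each point of $\mathbb R^a$, a fibre of codimension greater than $a$, then its projection to $\mathbb R^b$ is null.

## 3. Problem Statement and Suggested Work

### 3.1. Setup and Notations

Let $X\in\mathbb R^p$ be observed, $Z\in\mathbb R^h$ hidden with $h\ge1$, and $Y\in\mathbb R^s$ a vector of unobserved selection variables. They follow the acyclic model

$$
X\leftarrow BX+\Gamma Z+\epsilon,\qquad Z\leftarrow V^TX+WZ+\eta,\qquad Y\leftarrow S^TX+S_Z^TZ+\zeta. \tag{1}
$$

The vectors $\epsilon,\eta,\zeta$ are independent, centred and non-degenerate Gaussian. The covariance $D$ of $\epsilon$ is diagonal, while the covariance $\Psi$ of $\eta$ need not be.

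A unit enters the sample with a probability that is an arbitrary unknown function of $Y$. We also allow conditioning on a value of $Y$. The case $s=0$ means no selection. Let $\Sigma$ be the covariance of $X$ among the selected units, assumed finite.

Let $\mathcal G$ be the DAG of $B$, and $\mathcal C$ its CPDAG. We write:

- $\mathrm{ch}(a)$ for the observed children of $Z_a$;
- $\mathrm{ch}^+(a)$ for $\mathrm{ch}(a)$ together with its parents in $\mathcal G$;
- $\mathrm{pa}(b)$ for the observed parents of $Z_b$;
- $\mathrm{sel}(c)$ for the observed parents of $Y_c$.

A hidden variable is a *mediator* if it has an observed parent. Let $r$ be the number of mediators. The sets $\mathrm{ch}(a)$, the non-empty sets $\mathrm{pa}(b)$ and the sets $\mathrm{sel}(c)$ are the *footprints*. There are $q=h+r+s$ of them. The corresponding entries of $\Gamma,V,S$ are the *connecting weights*.

Define

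$$
R=D^{-1/2}(I-B),\quad K=R^TR,\quad U=D^{-1/2}\Gamma,\quad \bar M=R^{-T}V,\quad \bar A=(I-W-\bar M^TU)^{-1}.
$$

Thus $K$ is the precision matrix of $X$ in the population under an intervention fixing $Z$. Entry $(b,a)$ of $W+\bar M^TU$ vanishes unless there is a directed path from $Z_a$ to $Z_b$. This matrix is therefore nilpotent, and $\bar A$ exists. Let $M$ and $A$ consist of the columns of $\bar M$ and $\bar A$ indexed by mediators.

With $\tilde\epsilon=D^{-1/2}\epsilon$, model (1) gives $RX=\tilde\epsilon+UZ$ and $Z=\bar A(\bar M^T\tilde\epsilon+\eta)$. The total effect $T_{ji}$ of $X_i$ on $X_j$ is the coefficient of $\epsilon_i$ in $X_j$. Hence

$$
T=(I+J)(I-B)^{-1},\qquad J=R^{-1}NR,\qquad N=UAM^T. \tag{2}
$$

We call $J$ the *mediation matrix*. Our targets are $\mathcal C$, $J$ and $T$.

Selection changes only the law of $Y$, and $X$ given $Y$ has a linear mean and constant covariance. Consequently

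$$
\Delta:=R\Sigma R^T-I=N+N^T+U\Phi U^T+F\Upsilon F^T. \tag{3}
$$

Here $\Phi=\bar A(\bar M^T\bar M+\Psi)\bar A^T\succ0$ is the covariance of $Z$ and $F=\mathrm{cov}(RX,Y)$, both before selection. The symmetric matrix $\Upsilon$ depends on the selection rule.

The entry $N_{ji}$ vanishes unless a directed path leads from $X_i$ to $X_j$ through a hidden variable. Acyclicity therefore gives

$$
N_{ii}=0,\qquad N_{ij}N_{ji}=0. \tag{4}
$$

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and largest-entry norms, and $H^+$ for the pseudo-inverse. The observed variables will be partitioned into *blocks*, which are either singletons or chain components. For a block $\tau$, put $\mathrm{tr}_\tau H=\sum_{i\in\tau}H_{ii}$. The *factor* of a DAG in $\mathcal C$ is the analogue of $R$ obtained by regressing each variable on its parents under the covariance $K^{-1}$.

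### 3.2. Suggested Estimators

Algorithm 1 works at the population level. It serves to prove identifiability and is not meant to be efficient.

**Algorithm 1.** *Input:* $\Sigma$ and a sparsity bound $d$.

1. Let $K$ minimise $\mathrm{rank}(K-\Sigma^{-1})$ among symmetric matrices with at most $d$ non-zero entries per row.
2. Find the CPDAG of $\mathcal N(0,K^{-1})$. Choose a DAG in it, with factor $R$, and choose the blocks. Set $\Delta=R\Sigma R^T-I$.
3. Let $\mathcal H$ be the space of symmetric matrices with range in $\mathrm{range}(\Delta)$ and all block traces zero. Let $\mathcal S$ be the sum of their ranges. With $E$ a basis of $\mathcal S^\perp$, set $\Delta_1=\Delta-\Delta E(E^T\Delta E)^+E^T\Delta$.
4. Let $U_1$ be a basis of the sum of the ranges of all $P\succeq0$ with $\Delta_1-P\in\mathcal H$.
5. Among the $M_1$ for which $(U_1,M_1)$ is a basis of $\mathcal S$, choose one such that $R^TM_1$ has the fewest non-zero entries.
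6. Write $\Delta_1=(U_1,M_1)\Lambda(U_1,M_1)^T$ and return $R^{-1}U_1\Lambda_{12}M_1^TR$.

A run with an infeasible step returns nothing. Step 3 removes selection. Step 4 finds the outgoing directions of the hidden variables that remain, and Step 5 finds the incoming ones.

Algorithm 2 works with $n$ independent observations when there is no selection.

**Algorithm 2.** *Input:* the sample covariance $\hat\Sigma$, a bound $d$ and thresholds $\lambda,\alpha,\nu$.

1. Obtain $\hat K$ from $(1-p/n)\hat\Sigma^{-1}$ by setting entries of modulus at most $\lambda$ to zero.
2. Run PC on $\hat K^{-1}$, with conditioning sets of size at most $d$ and partial correlation threshold $\alpha$, to obtain $\hat{\mathcal C}$. Use its chain components as blocks. Compute from $\hat K^{-1}$ the factor $\hat R$ of any one of its DAGs.
3. Obtain $\hat\Delta$ from $\hat R\hat\Sigma\hat R^T-I$ by setting eigenvalues of modulus at most $\nu$ to zero. Let $\hat h$ be the number of positive eigenvalues left.
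4. Let $\hat P$ minimise $\sum_\tau|\mathrm{tr}_\tau(\hat\Delta-P)|$ over $P\succeq0$ with range in $\mathrm{range}(\hat\Delta)$. Put $\hat H=\hat\Delta-\hat P$.
5. Let $\hat N$ minimise
$$
\|N+N^T-\hat H\|_F^2+\sum_{\tau,\tau'}\big(\|N_{\tau\tau'}\|_F-\|\hat H_{\tau\tau'}\|_F\big)_+^2
$$
over matrices with columns in the leading $\hat h$-dimensional eigenspace of $\hat P$ and rows in $\mathrm{range}(\hat\Delta)$.
6. Return $\hat{\mathcal C}$ and $\hat J=\hat R^{-1}\hat N\hat R$.

Steps 4 and 5 are convex relaxations of the two identities in (4). When $\hat\Delta$ has the correct rank, each has at most $q^2$ unknowns. Both are solved only once, however large the equivalence class is. For a DAG in $\hat{\mathcal C}$ with regression coefficients $\hat B$ computed from $\hat K^{-1}$, the estimated total effects are $\hat T=(I+\hat J)(I-\hat B)^{-1}$.

### 3.3. Previous Work

*Deconfounding methods* target the sparse part of the model. Frot et al. (2019), the closest work, build on the decomposition of Chandrasekaran et al. (2012) and also discuss selection on its own. Shah et al. (2020) cover $p\gg n$, and Agrawal et al. (2023) cover nonlinear mechanisms. These methods take the hidden variables to be sources, or make them sources by adding edges between observed variables. Recent work on linear models with hidden confounders includes Yu and Honorio (2026) and Asiaee et al. (2026). Peng and Shen (2026) recover an undirected graph when the low-rank part is indefinite. As far as we know, none of these extracts causal effects from the low-rank part.

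*Latent structure methods* can allow hidden variables with observed parents. Those based on rank constraints need suitable groups of pure children (Dong et al., 2024, following Silva et al., 2006). Dai et al. (2025) extend rank constraints to selection on linear indices. Adams et al. (2021) use non-Gaussianity or heterogeneity instead. The identification criteria of Barber et al. (2022) and Sturma and Drton (2025) take the graph as known.

Several ingredients are borrowed. Step 1 of Algorithm 1 is a rank-sparsity argument in the spirit of Chandrasekaran et al. (2011). Ren and Zhou (2012) proposed thresholding a precision estimate to remove a diffuse low-rank term. Saunderson et al. (2012) study positive semi-definite matrices with prescribed diagonal and range. Zheng et al. (2018) express acyclicity through traces. Step 5 of Algorithm 1 resembles the null treatments strategy of Miao et al. (2023), and Theorem 4.2 is a version of the multi-cause obstruction of D'Amour (2019). The new step is to use (4) to separate mediation from confounding and selection.

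## 4. Theoretical Results

The proofs are in Appendix A. Put

$$m=q(q+4d),$$

a number that does not depend on $p$.

**Theorem 4.1.** *Assume (I1)–(I4) below, and fix all parameters of (1) other than the connecting weights. For almost all connecting weights, and for every selection rule, the following hold.*

*(a) Steps 1 and 2 of Algorithm 1 recover $K$ and $\mathcal C$.*

*(b) The run with the true DAG and singleton blocks returns $J$, which has rank $r$. Thus $\Sigma$ determines a list that contains $T$ and has at most one matrix for each DAG in $\mathcal C$.*

*(c) Suppose also that the parent set of each mediator, and each intersection in (I3), meets at least $m$ chain components. Then a single run, with any DAG in $\mathcal C$ and the chain components as blocks, returns $J$.*

**Theorem 4.2.** *Suppose that $\mathrm{ch}^+(a)\subseteq\mathrm{pa}(b)$ for some $a,b$, that $\Gamma$ has rank $h$, and that $S_Z=0$. Then there is a continuum of models (1) with the same $\Sigma$, the same $B$ and the same footprints, but pairwise different total effects.*

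**Theorem 4.3.** *Assume $s=0$, (I1) and (A1)–(A4) below. For a sufficiently large constant $\kappa_1$, put*

$$
\lambda=\kappa_1\Big(\sqrt{\tfrac{\log p}{n}}+\tfrac dp\Big),\qquad \delta=\sqrt{\tfrac pn}+d^{3/2}\lambda ,
$$

*and run Algorithm 2 with $\alpha=c_n/2$ and $\nu=\sqrt\delta$. With probability tending to one over the weights and the data,*

$$
\hat{\mathcal C}=\mathcal C,\qquad \hat h=h,\qquad \|\hat J-J\|_2\le C\sqrt\delta ,
$$

*and the estimate for the true DAG satisfies $\|\hat T-T\|_2\le C\sqrt\delta$. The constant $C$ depends only on $h,\kappa,\kappa_1$.*

The assumptions for identification are as follows.

- **(I1)** (Sparsity and faithfulness) Each node has fewer than $d$ neighbours in the moral graph of $\mathcal G$, and $\mathcal N(0,K^{-1})$ is faithful to $\mathcal G$.
- **(I2)** (Many neighbours) Each footprint has at least $m$ elements.
- **(I3)** (Widespread selection) Each $\mathrm{sel}(c)$ intersects each footprint in at least $m$ elements.
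- **(I4)** (No covering) $|\mathrm{ch}^+(a)\setminus\mathrm{pa}(b)|\ge m$ for each hidden variable $Z_a$ and each mediator $Z_b$.

For estimation, the model may vary with $n$, while $h$ and a constant $\kappa\ge1$ stay fixed.

- **(A1)** (Bounded spectra) The eigenvalues of $K,D,\Psi$ lie in $[1/\kappa,\kappa]$, and $\|W\|_2\le\kappa$.
- **(A2)** (Random weights) The connecting weights, multiplied by $\sqrt p$, are independent, with absolute values and densities bounded by $\kappa$. All other parameters are deterministic.
- **(A3)** (Dense footprints) The parents of each mediator meet at least $p/\kappa$ chain components. For all $a,a'$, equal or not, $\mathrm{ch}(a)\cap\mathrm{ch}(a')$ meets at least $p/\kappa$ chain components that contain no ancestor of a hidden variable.
- **(A4)** (Scaling regime) $p\to\infty$ and $\delta\to0$. The non-zero partial correlations of $K^{-1}$ of order at most $d$ have modulus at least $c_n$, where $d\lambda/c_n\to0$.

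The identification assumptions place no upper bound on a footprint. A confounder may affect every observed variable, and selection may depend on every variable. Hidden variables may have identical children and may cause each other, directly or through observed variables. Assumption (I3) is empty without selection.

Assumption (I4) follows from (I2) unless a child of $Z_a$ is a parent of $Z_b$. Theorems 4.1 and 4.2 show that, given the other assumptions, the size of $\mathrm{ch}^+(a)\setminus\mathrm{pa}(b)$ is the deciding quantity. They leave open only the sizes $1,\dots,m-1$.

If $d$ is polylogarithmic in $p$, the condition $\delta\to0$ reduces to $p/n\to0$, a regime comparable to that of Frot et al. The proof also shows that $\|J\|_2$ stays bounded away from zero when $r\ge1$. So even exact knowledge of $B$ would leave an error of constant order if mediation were ignored.

## 5. Examples

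In each example, $\mathcal G$ has no edges, $D=I$, and the observed variables form two large groups $I_1,I_2$. Selection is absent unless stated.

**Mediation under global confounding.** Let $Z_1$ affect every other variable, and let $Z_2$ have observed parents $I_1$ and children $I_2$. No two observed variables can be d-separated by observed variables. Nevertheless, Theorem 4.1 generically identifies both groups, the direction of causation between them, and every total effect. This remains true after selection on an index of all the variables.

**A mediator with one parent.** If $X_1\to Z_1$ is the only edge into the only hidden variable, reversing it gives a Markov equivalent model in which $X_1$ has no effect. Some lower bound on the number of parents is therefore needed.

**Selection that violates (I3).** Let $Z=v^TX+\eta$ have children $I_2$, and let $Y=u^TX+cZ+\zeta$. Take unit error variances and $u,v$ supported on $I_1$, and condition on $Y=0$. We have

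$$
(z-v^Tx)^2+(u^Tx+cz)^2=(1+c^2)(z-v'^Tx)^2+(u'^Tx)^2
$$

with $v'=(v-cu)/(1+c^2)$ and $u'=(u+cv)/\sqrt{1+c^2}$. The same selected law therefore arises from a model with incoming weights $v'$. So (I3) cannot simply be dropped.

**Exceptional weights.** Let $v$ be a unit vector supported on $I_1$, and let $\gamma_1,\gamma_2$ be linearly independent vectors supported on $I_2$. For $t^2<1/2$, take

$$
\Gamma=(\gamma_1+tv,\ \gamma_2-t\gamma_1),\quad V=(0,v),\quad W=\begin{pmatrix}0&0\\-t&0\end{pmatrix},\quad \Psi=\begin{pmatrix}1+2t^2&2t\\2t&1\end{pmatrix}.
$$

Then $\bar A=I$, and (2) and (3) give $T=I+(\gamma_2-t\gamma_1)v^T$ and

$$
\Sigma=I+\gamma_2v^T+v\gamma_2^T+\gamma_1\gamma_1^T+t^2vv^T+2(\gamma_2+t^2v)(\gamma_2+t^2v)^T.
$$

The values $t$ and $-t$ are indistinguishable, so the null set in Theorem 4.1 is needed. Near $t=0$, a change of order $t^2$ in $\Sigma$ accompanies a change of order $t$ in $T$. This explains the square root in Theorem 4.3, although we do not claim that its rate is minimax under (A2).

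## 6. Discussion

In a sparse linear model with a few influential hidden variables, the low-rank part of the covariance matrix carries causal information. Under (I1)–(I4) and for generic weights, it determines the effects through hidden mediators. The only ambiguity left is the choice of a DAG in the Markov equivalence class, as when nothing is hidden. Without selection, Theorem 4.1 uses only second moments, so it also applies to non-Gaussian errors with finite variance.

Some questions remain. We do not treat mediators with only a few observed parents. The threshold $m$ is quadratic in $q$, and may not be optimal. The finite-sample result excludes selection and needs more overlap than identification does. Finally, we have not evaluated Algorithm 2 on data.

## Appendix A. Proofs

Let $\Theta=(U,M,R^{-T}S)$, a $p\times q$ matrix. Its $k$-th column $\theta_k$ corresponds to a footprint $O_k$ with connecting weights $w_{ik}$, and

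$$
\theta_k=\sum_{i\in O_k}w_{ik}f_{ik},\qquad
f_{ik}=\begin{cases}D_{ii}^{-1/2}e_i&\text{for a column of }U,\\ R^{-T}e_i&\text{otherwise.}\end{cases}
$$

The vector $R^{-T}e_i$ is supported on $i$ and its ancestors in $\mathcal G$, and its $i$-th entry is $D_{ii}^{1/2}$.

### A.1. Two structural lemmas

**Lemma A.1.** *Suppose that $\Theta$ has rank $q$. In (3), one may replace $F,\Upsilon$ so that $\Upsilon$ is invertible and $(U,M,F)$ has full column rank. Then*

$$\mathrm{range}(\Delta)=\mathrm{range}(U,M,F)\subseteq\mathrm{range}(\Theta).$$

*If $s=0$, then $\Delta$ has $h$ positive and $r$ negative eigenvalues.*

*Proof.* Before selection, $\mathrm{cov}(RX)-I$ and $\mathrm{cov}(RX,Z)=MA^T+U\Phi$ have ranges in $\mathrm{range}(U,M)$. By (1), so does $F-R^{-T}S$. Hence $(U,M,F)$ is a basis of $\mathrm{range}(\Theta)$. Diagonalise $\Upsilon$ and discard its null directions.

In the basis $(U,M,F)$, the matrix $\Delta$ is block diagonal with blocks

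$$\begin{pmatrix}\Phi&A\\A^T&0\end{pmatrix}\quad\text{and}\quad\Upsilon.$$

Since $A$ has rank $r$, the Schur complement $-A^T\Phi^{-1}A$ is negative definite. So the first block is invertible, with $h$ positive and $r$ negative eigenvalues. ∎

**Lemma A.2.** *The factor $R'$ of any DAG in $\mathcal C$ equals $QR$, where $Q$ is orthogonal and block diagonal over the chain components.*

*Proof.* Order the components as in Section 2.1. The union $O$ of an initial segment is ancestral in both DAGs. The rows of $R$ indexed by $O$ therefore satisfy $R_O^TR_O=\{(K^{-1})_{OO}\}^{-1}$, padded with zeros, and the same holds for $R'$. Taking differences gives $R_\tau^TR_\tau=R_\tau'^TR'_\tau$ for each component. Hence $R'_\tau=Q_\tau R_\tau$ with $Q_\tau$ orthogonal. ∎

### A.2. Generic weights

**Lemma A.3.** *Under (I1), (I2) and (I4), for almost all connecting weights, every non-zero $x\in\mathbb R^q$ has these properties.*

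*(i) The vector $R^T\Theta x$ has more than $4dq$ non-zero entries. In particular, $\Theta$ has rank $q$.*

*(ii) If $x$ has non-zero coefficients on a column of $U$ and on the column of $M$ belonging to $Z_b$, then $R^T\Theta x$ has more than $|\mathrm{pa}(b)|$ non-zero entries.*

*Proof.* (i) Normalise some $x_k$ to one. The map from the weights $w_{\cdot k}$ to $(R^T\theta_k)_{O_k}$ is bijective. Indeed, it is either the identity or a principal submatrix of $(I-B)^TD^{-1}$, which is triangular in a causal order with non-zero diagonal.

For fixed $x$, the vanishing of $R^T\Theta x$ at $q$ given points of $O_k$ thus has codimension $q$ in the weights. Since $x$ has $q-1$ free coordinates, (SA) applies. Outside a finite union of null sets, there are at least $m-q+1>4dq$ non-zero entries.

(ii) Let the column of $U$ belong to $Z_a$. Consider the submatrix of $(I-B)^TD^{-1}$ with rows $\mathrm{ch}^+(a)\setminus\mathrm{pa}(b)$ and columns $\mathrm{ch}(a)$. It has no zero row and at most $d$ non-zero entries per column. The supports of a column basis cover all rows, so its rank is at least $m/d\ge q$.

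Choose a set $O$ of $q$ independent rows. For fixed $x$, the outgoing weights of $Z_a$ can give $R^T\Theta x$ any values on $O$. The incoming weights of $Z_b$ can then give it any values on $\mathrm{pa}(b)$, without changing those on $O$. As in (i), generically at most $q-1$ of these $|\mathrm{pa}(b)|+q$ entries vanish. ∎

The next observation is used twice. Fix columns $k,l$, possibly equal, and a symmetric $q\times q$ matrix $\Lambda$. Order the blocks so that edges of $\mathcal G$ between blocks point forwards. Choose nodes $i_1,i_2,\ldots\in O_k\cap O_l$ in distinct blocks $\tau_1,\tau_2,\ldots$, listed from last to first. Let $z_t=(w_{i_tk},w_{i_tl})$, a single weight if $k=l$, and fix all other weights. Put

$$g_t=\mathrm{tr}_{\tau_t}(\Theta\Lambda\Theta^T).$$

Each $f_{ik}$ vanishes on the blocks after that of $i$. So $g_t$ depends only on $z_1,\dots,z_t$. It is a polynomial of degree at most two in $z_t$, in which $w_{i_tk}w_{i_tl}$ has coefficient

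$$
(2-\mathbf 1_{k=l})\,\Lambda_{kl}\,\big\langle (f_{i_tk})_{\tau_t},(f_{i_tl})_{\tau_t}\big\rangle. \tag{5}
$$

The inner product is $D_{i_ti_t}^{-1}$ if both columns belong to $U$. It is $1$ if exactly one does, and at least $D_{i_ti_t}$ if neither does.

**Lemma A.4.** *Suppose that $O_k\cap O_l$ meets at least $m$ blocks. For almost all connecting weights, every symmetric $\Lambda$ such that $\Theta\Lambda\Theta^T$ has zero block traces satisfies $\Lambda_{kl}=0$.*

*Proof.* Fix $\Lambda$ with $\Lambda_{kl}=1$. By (5), $g_t$ is a non-zero polynomial in $z_t$ for every value of $z_1,\dots,z_{t-1}$. By induction on $t$, the equations $g_1=\dots=g_m=0$ define a set of codimension at least $m$. The matrix $\Lambda$ has $q(q+1)/2-1<m$ free entries. Apply (SA), and then Fubini's theorem over the other weights. ∎

### A.3. Proof of Theorem 4.1

Take weights for which Lemmas A.3 and A.4 hold. This choice does not involve the selection rule.

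*Steps 1 and 2.* Put

$$L=K-\Sigma^{-1}=R^T\Delta(I+\Delta)^{-1}R.$$

By Lemma A.1, its range lies in $\mathrm{range}(R^T\Theta)$. Let $K'$ be admissible in Step 1, and suppose that $L'=K'-\Sigma^{-1}$ has rank at most that of $L$.

The matrix $K-K'=L-L'$ has rank at most $2q$ and at most $2d$ non-zero entries per column. Its non-zero rows therefore form a set $O$ of size at most $4dq$. By Lemma A.3(i), no non-zero vector in $\mathrm{range}(L)$ is supported on $O$. So the rows of $L$ outside $O$ span its row space.

These are also rows of $L'$, whose rank is no larger. Hence $L$ and $L'$ have the same row space. The rows of $K-K'$ lie in this space and have at most $2d$ non-zero entries, so they vanish. Thus $K'=K$, and faithfulness gives $\mathcal C$. This proves (a).

For (c), replacing $R$ by $QR$ as in Lemma A.2 conjugates $\Delta$ by $Q$. It preserves block traces, the vectors counted in Step 5 and the output. We may therefore use the true factor in both (b) and (c).

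*Step 3.* Every $H\in\mathcal H$ has the form $\Theta\Lambda\Theta^T$. Lemma A.4, with (I2) and (I3) or their versions in (c), gives two facts:

- the rows of $\Lambda$ belonging to selection variables vanish;
- the diagonal entries of $\Lambda$ belonging to $M$ vanish.

By the first, $\mathcal S\subseteq\mathrm{range}(U,M)$. By (4) and Lemma A.1, $\mathcal H$ contains $N+N^T$, whose range is $\mathrm{range}(UA,M)$. Consequently

$$
\mathcal S=\mathcal U\oplus\mathrm{range}(M),\qquad \mathcal U:=\mathcal S\cap\mathrm{range}(U)\supseteq\mathrm{range}(UA).
$$

Rotate the columns of $U\Phi^{1/2}$ to write $U\Phi U^T=P_1+U_2U_2^T$. Here $P_1\succeq0$ has range $\mathcal U$, and $U_2$ is a basis of a complement of $\mathcal U$ in $\mathrm{range}(U)$. With $F_2=(U_2,F)$ and $\Upsilon_2=\mathrm{diag}(I,\Upsilon)$,

$$\Delta=(N+N^T+P_1)+F_2\Upsilon_2F_2^T.$$

The first term annihilates $E$. The columns of $F_2$ are independent modulo $\mathcal S$, so $G=E^TF_2$ has full column rank. Thus $(E^T\Delta E)^+=(G^+)^T\Upsilon_2^{-1}G^+$, and Step 3 subtracts exactly $F_2\Upsilon_2F_2^T$. We obtain

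$$\Delta_1=N+N^T+P_1. \tag{6}$$

*Step 4.* By (6), $P_1$ is admissible. Any admissible $P$ differs from it by an element of $\mathcal H$. So $P$ has range in $\mathcal S$ and, by the second fact above, its coefficient matrix has zero diagonal entries at the columns of $M$. That matrix is positive semi-definite, so the corresponding rows vanish. Hence $\mathrm{range}(P)\subseteq\mathcal U$, and $U_1$ is a basis of $\mathcal U$.

*Step 5.* Write a minimiser as $M_1=MC_1+UC_2$, where $C_1$ is invertible. Suppose that column $j$ of $C_2$ is non-zero. Expanding $\det C_1$ along column $j$ gives a mediator $b$ for which both the entry $(C_1)_{bj}$ and its cofactor are non-zero.

Replace column $j$ of $M_1$ by column $b$ of $M$. The result is admissible, because the cofactor is non-zero. The new column contributes at most $|\mathrm{pa}(b)|$ non-zero entries, and the old one contributed more by Lemma A.3(ii). This contradicts minimality. So $C_2=0$ and $\mathrm{range}(M_1)=\mathrm{range}(M)$.

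*Step 6.* In the basis $(U_1,M_1)$, the terms $N$, $N^T$ and $P_1$ of (6) occupy the blocks $(1,2)$, $(2,1)$ and $(1,1)$. The output is therefore $R^{-1}NR=J$. Its rank is $r$, since $U$, $A$ and $M$ have full column rank. Equation (2) now gives the list in (b). ∎

### A.4. Proof of Theorem 4.2

Let $u=Ue_a$. Keep $B,D,\Gamma$ and the selection mechanism, and put

$$V_t=V+tR^Tu\,e_b^T,\qquad W_t=W-t\,e_bu^TU .$$

The vector $R^Tu$ is supported on $\mathrm{ch}^+(a)\subseteq\mathrm{pa}(b)$. So the footprints are unchanged for small $t$. A new edge $Z_c\to Z_b$ can arise only if $Z_c$ shares an observed child with $Z_a$, possibly with $c=a$. Such a $Z_c$ is already a proper ancestor of $Z_b$, so the graph remains acyclic.

We have $\bar M_t=\bar M+tue_b^T$ and $W_t+\bar M_t^TU=W+\bar M^TU$. Thus $\bar A$ is unchanged. With $G=\bar Ae_be_a^T$, it follows that $N_t=N+tUGU^T$. Define

$$
\Phi_t=\Phi-t(G+G^T),\qquad \Psi_t=\bar A^{-1}\Phi_t\bar A^{-T}-\bar M_t^T\bar M_t .
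$$

Since $\Psi_0=\Psi$, the matrix $\Psi_t$ is positive definite for small $t$. Use it as the covariance of $\eta$. Then $Z$ has covariance $\Phi_t$, and $N_t+N_t^T+U\Phi_tU^T$ does not depend on $t$.

The population law of $X$ is therefore unchanged. Since $S_Z=0$, so is the selected law. Finally, $UGU^T\ne0$ because $U$ has full column rank, so different values of $t$ give different total effects. ∎

### A.5. Random weights

From now on $s=0$, so $\Theta=(U,M)$. Constants depend only on $h,\kappa$ and, once $\lambda$ is fixed, on $\kappa_1$. Assumptions (A1) and (A2) give $\|\Theta\|_F=O(1)$.

**Lemma A.5.** *Let $\mathcal T$ be a fixed collection of at least $p/\kappa$ chain components, each meeting $O_k\cap O_l$. With probability tending to one, every symmetric $\Lambda$ satisfies*

$$
|\Lambda_{kl}|\le C\Big(\sum_{\tau\in\mathcal T}|\mathrm{tr}_\tau(\Theta\Lambda\Theta^T)|+\frac{\|\Lambda\|_2}{p}\Big). \tag{7}
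$$

*Proof.* Consider polynomials $g$ of degree at most two, in one or two variables, whose largest coefficient has modulus one. As $c\to0$, the measure of $\{|g|\le c\}$ in the cube with sides $[-\kappa,\kappa]$ tends to zero uniformly in $g$. Otherwise compactness would give a non-zero polynomial vanishing on a set of positive measure.

Fix $\Lambda$ and condition on the weights other than the $z_t$. By (5), $pg_t$ is a polynomial in $\sqrt p\,z_t$ with a coefficient of modulus at least $|\Lambda_{kl}|/\kappa$. By (A2), for some constant $c>0$,

$$
\mathbb P\big(|g_t|\ge c|\Lambda_{kl}|/p\ \big|\ z_1,\dots,z_{t-1}\big)\ge\tfrac12 .
$$

By Azuma's inequality, at least a quarter of these events occur, except with probability $e^{-c'p}$. In that case $\sum_t|g_t|\ge c|\Lambda_{kl}|/(4\kappa)$.

Take a union bound over a $1/p$-net of $\{\|\Lambda\|_2\le1\}$ of size at most $(3p)^{q^2}$. Moving to the nearest net point changes the sum in (7) by at most $\|\Theta\|_F^2/p$ and $\Lambda_{kl}$ by at most $1/p$. Homogeneity completes the proof. ∎

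### A.6. Proof of Theorem 4.3

We work on finitely many events, each with probability tending to one. For matrices of rank $O(q)$, the spectral, Frobenius and nuclear norms are equivalent. Also, $\sum_\tau|\mathrm{tr}_\tau H|$ is at most the nuclear norm of $H$.

*Conditioning.* Let $\mathcal D$ be the union of the chain components that contain no ancestor of a hidden variable. Then $M_{\mathcal D}=0$. By (A3), inequality (7) holds for each diagonal entry belonging to $M$. It also holds for each entry belonging to two columns of $U$, using only components in $\mathcal D$. Taking $\Lambda=xx^T$ and summing over the diagonal shows that, for large $p$,

$$\sigma_{\min}(\Theta)\ge c,\qquad \sigma_{\min}(U_{\mathcal D})\ge c. \tag{8}$$

The matrices $W$ and $W+\bar M^TU$ are bounded, nilpotent and of fixed size. So $(I-W)^{-1}$, $\bar A$, $\Phi$ and their inverses are bounded. By (8) and the proof of Lemma A.1, the non-zero singular values of $\Delta$, $N$ and $P:=U\Phi U^T$ are bounded above and away from zero. Moreover,

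$$I+\Delta\succeq(I+N)(I+N)^T,\qquad (I+N)^{-1}=I-U(I-W)^{-1}\bar M^T.$$

Hence $\Sigma$ and $\Omega=\Sigma^{-1}$ have bounded norms.

*Step 1.* By (8), $K-\Omega=R^T\Theta\Lambda\Theta^TR$ with $\|\Lambda\|_2=O(1)$. Each column of $R$ has bounded norm and at most $d$ non-zero entries, and $R^TM$ consists of columns of $V$. So the entries of $R^T\Theta$ are $O(\sqrt{d/p})$, and $\|K-\Omega\|_\infty=O(d/p)$.

Given the weights, for each two-element set $O$, the matrix $n\{(\hat\Sigma^{-1})_{OO}\}^{-1}$ is Wishart with $n-p+2$ degrees of freedom and scale $(\Omega_{OO})^{-1}$ (Muirhead, 1982, Theorem 3.2.10). Chi-squared tail bounds and a union bound give

$$\|(1-p/n)\hat\Sigma^{-1}-\Omega\|_\infty=O\big(\sqrt{\log p/n}\big).$$

For large $\kappa_1$, the matrix being thresholded is thus within $\lambda$ of $K$ entrywise. So $\hat K$ is supported within the support of $K$, and $\|\hat K-K\|_2\le2d\lambda$.

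*Step 2.* The inverses of corresponding principal submatrices of $\hat K^{-1}$ and $K^{-1}$ differ by $O(d\lambda)$ in spectral norm, uniformly. All partial correlations therefore have error $O(d\lambda)=o(c_n)$, and $\hat{\mathcal C}=\mathcal C$.

For any DAG in $\mathcal C$, each row of the estimated factor and coefficient matrix likewise has Euclidean error $O(d\lambda)$. Each column has at most $d$ non-zero entries, so the spectral errors are $O(d^{3/2}\lambda)$.

Let $QR$ be the population factor of the chosen DAG. Replace $R,U,M$ by $QR,QU,QM$, and conjugate $N,P,\Delta$ by $Q$. This preserves $J$, (7) and (8). It also preserves the following consequences of (4) and $M_{\mathcal D}=0$:

$$
\mathrm{tr}_\tau N=0,\qquad \|N_{\tau\tau'}\|_F\le\|(N+N^T)_{\tau\tau'}\|_F,\qquad N_{\mathcal{DD}}=0. \tag{9}
$$

*Step 3.* We have $\|\hat\Sigma-\Sigma\|_2=O(\sqrt{p/n})$ (Vershynin, 2012). By Weyl's inequality and Lemma A.1, $\hat\Delta$ has rank $q$, $\hat h=h$ and $\|\hat\Delta-\Delta\|_2=O(\delta)$. Let $\hat\Pi$ and $\Pi$ project onto the ranges of $\hat\Delta$ and $\Delta$. The Davis–Kahan theorem gives $\|\hat\Pi-\Pi\|_2=O(\delta)$.

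*Step 4.* By (9), the feasible matrix $\hat\Pi P\hat\Pi$ has objective $O(\delta)$, and hence so does $\hat P$. In particular $\mathrm{tr}\,\hat P=O(1)$, so $\hat P$ is bounded. Write $\Pi\hat P\Pi=\Theta\tilde\Lambda\Theta^T$, where $\tilde\Lambda\succeq0$ is bounded. Since $\Pi\hat P\Pi$ is within $O(\delta)$ of $\hat P$,

$$\sum_\tau|\mathrm{tr}_\tau(\Pi\hat P\Pi-P)|=O(\delta).$$

Apply (7) to $\tilde\Lambda-\mathrm{diag}(\Phi,0)$, noting that $1/p=O(\delta)$. The $U$-block of $\tilde\Lambda$ is $\Phi+O(\delta)$, and its diagonal entries belonging to $M$ are $O(\delta)$. Positive semi-definiteness bounds all remaining entries by $O(\sqrt\delta)$. Therefore

$$\|\hat P-P\|_F+\|\hat H-N-N^T\|_F=O(\sqrt\delta).$$

*Step 5.* Let $\Pi_U$ project onto $\mathrm{range}(U)$, and $\hat\Pi_U$ onto the leading eigenspace of $\hat P$. These differ by $O(\sqrt\delta)$.

The square root of the objective is Lipschitz in $(N,\hat H)$ for the Frobenius norm. By (9), it vanishes at $(N,N+N^T)$. So the feasible matrix $\hat\Pi_UN\hat\Pi$ has objective $O(\delta)$, and hence so does $\hat N$.

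The second term of the objective gives $\|\hat N_{OO}\|_F\le\|\hat H_{OO}\|_F+O(\sqrt\delta)$ for every union $O$ of blocks. Taking all blocks shows that $\hat N$ is bounded. Put $G=\hat N-N$. The first term of the objective, the range constraint and the choice $O=\mathcal D$ give, respectively,

$$
G+G^T=O(\sqrt\delta),\qquad (I-\Pi_U)G=O(\sqrt\delta),\qquad G_{\mathcal{DD}}=O(\sqrt\delta).
$$

The first two bounds imply $G(I-\Pi_U)=O(\sqrt\delta)$. Hence $G=U\Lambda U^T+O(\sqrt\delta)$ for some $h\times h$ matrix $\Lambda$. The third bound and (8) give $\Lambda=O(\sqrt\delta)$.

Thus $\|\hat N-N\|_2=O(\sqrt\delta)$. The matrices $R$, $R^{-1}$ and $(I-B)^{-1}$ are bounded and are estimated with error $O(\delta)$. The bounds on $\hat J$ and $\hat T$ follow from (2). ∎

## References

- Adams, J., Hansen, N. and Zhang, K. (2021). Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*.
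- Agrawal, R., Squires, C., Prasad, N. and Uhler, C. (2023). The DeCAMFounder: nonlinear causal discovery in the presence of hidden variables. *JRSS B* 85.
- Andersson, S., Madigan, D. and Perlman, M. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25.
- Asiaee, A., Pal, S., O'Quinn, J. and Long, J. (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.
- Barber, R., Drton, M., Sturma, N. and Weihs, L. (2022). Half-trek criterion for identifiability of latent variable models. *Ann. Statist.* 50.
- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Chandrasekaran, V., Parrilo, P. and Willsky, A. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40.
- Chandrasekaran, V., Sanghavi, S., Parrilo, P. and Willsky, A. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21.
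- Dai, H., Qiu, Y., Ng, I., Dong, X., Spirtes, P. and Zhang, K. (2025). Latent variable causal discovery under selection bias. *ICML*.
- D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding. *AISTATS*.
- Dong, X. et al. (2024). A versatile causal discovery framework to allow causally-related hidden variables. *ICLR*.
- Frot, B., Nandy, P. and Maathuis, M. (2019). Robust causal structure learning with some hidden variables. *JRSS B* 81. arXiv:1708.01151.
- Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR* 8.
- Maathuis, M., Kalisch, M. and Bühlmann, P. (2009). Estimating high-dimensional intervention effects from observational data. *Ann. Statist.* 37.
- Miao, W., Hu, W., Ogburn, E. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA* 118.
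- Muirhead, R. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- Peng, C. and Shen, X. (2026). Robust latent variable graphical models: exact recovery and fundamental limits. arXiv:2610.27010.
- Ren, Z. and Zhou, H. (2012). Discussion: Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40.
- Saunderson, J., Chandrasekaran, V., Parrilo, P. and Willsky, A. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* 33.
- Shah, R., Frot, B., Thanei, G.-A. and Meinshausen, N. (2020). Right singular vector projection graphs: fast high dimensional covariance matrix estimation under latent confounding. *JRSS B* 82.
- Silva, R., Scheines, R., Glymour, C. and Spirtes, P. (2006). Learning the structure of linear latent variable models. *JMLR* 7.
- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
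- Sturma, N. and Drton, M. (2025). Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. Preprint.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
- Yu, W. and Honorio, J. (2026). Provable guarantees and efficient learning of structural equation models with latent confounders. arXiv:2609.18535.
- Zheng, X., Aragam, B., Ravikumar, P. and Xing, E. (2018). DAGs with NO TEARS: continuous optimization for structure learning. *NeurIPS*.
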